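# When second order conditions hold for every multiplier in parabolic control with final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local solutions of a control problem for a semilinear heat equation on a connected domain, with box constraints on the control and finitely many integral constraints at the final time. Under Robinson's condition, the known second order necessary conditions let the multiplier depend on the critical direction. We prove that the Hessian of the Lagrangian is non-negative on the whole critical cone for *every* Pontryagin multiplier, under two hypotheses on the final constraints. The first is a qualification condition weaker than Robinson's. The second asks that every linear relation among the first derivatives of the active integrands also hold among their second derivatives. It cannot be weakened unless the control is bang-bang where it acts.

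Both hypotheses are automatic for affine constraints, and both follow from Robinson's condition if at most one inequality is active, whatever the number of equalities. With two active inequalities, Robinson's condition still gives one multiplier valid on the strict critical cone. Examples show that this can fail on the whole cone, and on the strict cone when three inequalities are active. The main tool is unique continuation for the adjoint equation.

**Keywords.** Optimal control, parabolic equations, final state constraints, second order optimality conditions, non-unique multipliers, unique continuation, quadratic growth.

**MSC.** 49K20, 35Q93, 35B60, 90C46.

## 1 Introduction

Second order optimality conditions are the usual substitute for convexity in the control of semilinear equations. Stability of solutions, error estimates and the convergence of Newton-type methods all depend on them (see [11, 20]). In the presence of state constraints, the Hessian $Q_2[\lambda]$ of the Lagrangian depends on a multiplier $\lambda$, which need not be unique. The necessary condition can then take two forms:

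$$\text{for every critical direction } v \text{ there is a multiplier } \lambda \text{ with } Q_2[\lambda](v)\ge0, \tag{1.1}$$

$$Q_2[\lambda](v)\ge 0\ \text{ for every critical direction } v \text{ and every multiplier } \lambda. \tag{1.2}$$

Only the second can be tested with whichever multiplier is at hand. Already in finite dimensions, Robinson's condition gives (1.1) but does not provide even one multiplier serving all directions [3, 4]. In that setting (1.2) is obtained from constant rank assumptions [1, 2].

We work with the problem studied by Silva [19]: a semilinear parabolic equation with bounds on the control and finitely many integral equalities and inequalities on the final state. The main result there, [19, Theorem 5.2], is (1.1) under Robinson's condition, for the *strictly* critical directions, those which vanish wherever a bound is active. The whole critical cone is reached in [19, Theorem 5.7], as in [12, 14], under a stronger qualification condition which forces the multiplier to be unique.

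Wachsmuth [21] later proved (1.1) on the whole cone under Robinson's condition alone, for a class of abstract problems which includes box constraints with data twice differentiable in $L^2$. He also gave an example, with a box and a single equality constraint, in which no multiplier serves all directions. For ordinary differential equations, Bonnans, Dupuis and Pfeiffer [9] obtained conditions of type (1.1) with multipliers satisfying Pontryagin's principle. To our knowledge these are the closest earlier results.

Our main result, Theorem 5.2, shows that the obstruction found in [21] does not occur in the parabolic problem on a connected domain. It gives (1.2) on the whole critical cone for all Pontryagin multipliers, and for all Lagrange multipliers if, for instance, the equation is affine in the control. There are two hypotheses, which involve only the final constraints and the final state: a qualification condition (TQ), weaker than Robinson's, and the vanishing of an integer $\kappa$, which we call the defect. Both follow from Robinson's condition when at most one inequality is active. Both hold automatically for affine constraints and for a class of analytic ones, so that no qualification is needed in these cases (Corollary 5.3).

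The reason is the following alternative. If some critical direction changes the linearized state, then the adjoint states of any two multipliers agree on a set of positive measure, and hence everywhere. If no critical direction does so, then $Q_2[\lambda]$ reduces on the critical cone to a pointwise expression, whose sign is given by Pontryagin's principle. Unique continuation is a classical route to bang-bang properties (see [20]), and the form that we need is known [13, 15]. What is new is its use to remove the dependence on the multiplier. As an intermediate step we prove (1.1) with Pontryagin multipliers (Proposition 5.1). That step adapts ideas of [9, 16, 21].

We also show how far the result can go. If the control is not bang-bang and $\kappa>0$, then (1.2) fails for some cost (Proposition 5.4). Under Robinson's condition with two active inequalities, one multiplier serves all strictly critical directions, but possibly not all critical ones. With three, there may be no such multiplier even for the strict cone. Finally, under Robinson's condition and $\kappa=0$, we characterize quadratic growth by means of a fixed multiplier, without assuming that the Hessian is a Legendre form (Theorem 5.8). The sufficiency argument follows the decomposition method of [7, 8, 10].

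Section 2 contains the linear theory and the statement of the problem, and Section 3 the expansions of the Lagrangian. In Section 4 we describe the sets of multipliers. The second order conditions are proved in Section 5. Section 6 treats quadratic Hamiltonians and contains the two counterexamples with several inequalities.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded, **connected** open set with smooth boundary, let $T>0$ and put $Q=\,]0,T[\,\times\Omega$. The norms of $L^r(Q)$ and $L^r(\Omega)$ are written $\|\cdot\|_r$ and $|\cdot|_r$. We fix a finite exponent $s>(d+2)/2$, with conjugate $s'$. All parabolic equations carry homogeneous Dirichlet conditions and are solved in $W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. The letter $c$ denotes constants which may change from line to line.

**Proposition 2.1.** *Let $\|V\|_\infty\le R$ and $f\in L^2(Q)$, and let $z$ solve $\partial_tz-\Delta z+Vz=f$, $z(0)=0$. Then, with $c=c(R)$,*

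$$\|z\|_\infty\le c\|f\|_s,\qquad \|z\|_{s'}+|z(T)|_1\le c\|f\|_1,\qquad \max_t|z(t)|_2\le c\|f\|_2 .$$

*For fixed $V$, the map $f\mapsto z$ is compact from $L^2(Q)$ into $C([0,T];L^2(\Omega))$.*

*Proof.* By comparison, $|z|\le e^{RT}\,\Gamma*|f|$, where $\Gamma$ is the heat kernel of $\mathbb R^d$. Each $\Gamma(t,\cdot)$ has mass one, and $\Gamma\in L^{s'}(]0,T[\times\mathbb R^d)$ because $s'<(d+2)/d$. Young's inequality gives the estimates. The map $f\mapsto z$ is bounded from $L^2(Q)$ into $H^1(0,T;L^2(\Omega))\cap C([0,T];H^1_0(\Omega))$ (see [17]), so compactness follows from the Arzelà–Ascoli theorem. $\square$

The next property is known (see [13] for the local statement). We recall how it follows from two classical theorems.

**Proposition 2.2.** *Let $V\in L^\infty(Q)$ and let $q\in W(0,T)$ solve $-\partial_tq-\Delta q+Vq=0$. If $q$ vanishes on a subset of $Q$ of positive measure, then $q(T)=0$.*

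*Proof.* The function $q$ is continuous in $Q$. Lebesgue measure is doubling for the parabolic distance $\max\{|t-t'|^{1/2},|x-x'|\}$, so the set $Z=\{q=0\}$ has a density point $(t_0,x_0)\in Q$ for this distance. Let $B_r$ be the parabolic ball of radius $r$ about this point, and let $\omega(r)=\sup_{B_r}|q|$. Every point of $B_r$ is at distance $o(r)$ from $Z$.

The interior Hölder estimate [17, Chapter III], after rescaling, bounds a parabolic Hölder seminorm of $q$ on $B_{2r}$, of some order $\gamma>0$, by $cr^{-\gamma}\omega(4r)$. Hence $\omega(r)\le o(1)\,\omega(4r)$ as $r\downarrow0$. By iteration, $\omega(r)=O(r^n)$ for every $n$.

By Escauriaza and Fernández [15], a solution of $|\partial_tq+\Delta q|\le c|q|$ in $Q$ which vanishes to infinite order at $(t_0,x_0)$ satisfies $q(t_0,\cdot)=0$ on the connected component of $x_0$, which is $\Omega$. The backward uniqueness theorem [6] states that a function in $H^1(t_0,t_1;L^2)\cap L^2(t_0,t_1;H^2\cap H^1_0)$ with $|\partial_tq+\Delta q|_2\le c|q|_2$ and $q(t_0)=0$ is zero. It applies for every $t_1\in\,]t_0,T[$, and $q\in C([0,T];L^2(\Omega))$. $\square$

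The state equation is

$$\partial_ty-\Delta y+\varphi(t,x,y,u)=0\ \text{ in }Q,\qquad y(0)=y_0. \tag{2.1}$$

We are also given $\ell:Q\times\mathbb R^2\to\mathbb R$ and $\Phi,\Phi^1,\dots,\Phi^m:\Omega\times\mathbb R\to\mathbb R$, where $m=n_E+n_I$. The following assumptions are those of [19] and are in force throughout.

**(H1)** $y_0\in W_0^{2-2/s,s}(\Omega)$, and for every $R>0$ there is $c$ such that $\varphi(t,x,y,u)\,y\ge-c(1+y^2)$ when $|u|\le R$.

**(H2)** The functions $\varphi,\ell,\Phi,\Phi^i$ are measurable in $(t,x)$ and $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, these functions and their derivatives of order one and two are bounded and Lipschitz, uniformly in $(t,x)$.

Let $a,b\in L^\infty(Q)$ with $a<b$ a.e., and set

$$\mathcal K_1=\{u\in L^\infty(Q):a\le u\le b\},\qquad \mathcal K_2=\{0\}^{n_E}\times\mathbb R_-^{n_I},\qquad M=\mathbb R^{n_E}\times\mathbb R_+^{n_I}.$$

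Thus $M$ is the polar cone of $\mathcal K_2$. For $u\in\mathcal K_1$, equation (2.1) has a unique solution $y[u]\in W(0,T)\cap C(\overline Q)$ [19, Proposition 2.3]. These solutions are uniformly bounded, by (H1) and the maximum principle. The difference $\delta y=y[u]-y[u']$ solves a linear equation with bounded potential and right hand side $O(|u-u'|)$. Therefore

$$\|\delta y\|_\infty\le c\|u-u'\|_s,\qquad \|\delta y\|_{s'}+|\delta y(T)|_1\le c\|u-u'\|_1,\qquad \|\delta y\|_2\le c\|u-u'\|_2. \tag{2.2}$$

Define

$$J(u)=\int_Q\ell(t,x,y[u],u)+\int_\Omega\Phi(x,y[u](T)),\qquad G^i(u)=\int_\Omega\Phi^i(x,y[u](T)).$$

By (2.2), $J$ and $G=(G^1,\dots,G^m)$ are Lipschitz on $\mathcal K_1$ for the $L^1$ norm. The problem is

$$\inf J(u)\quad\text{subject to}\quad u\in\mathcal K_1,\quad G(u)\in\mathcal K_2. \tag{P}$$

Fix a feasible control $\bar u$ with state $\bar y$. For $\varepsilon\in\,]0,\infty]$ let $U_\varepsilon=\{u\in\mathcal K_1:\|u-\bar u\|_\infty\le\varepsilon\}$.

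**Definition 2.3.** Let $\alpha\ge0$. We call $\bar u$ an *$(\varepsilon,\alpha)$-solution* if there is $\rho>0$ such that

$$J(u)\ge J(\bar u)+\tfrac\alpha2\|u-\bar u\|_2^2\quad\text{for all feasible }u\in U_\varepsilon\text{ with }\|u-\bar u\|_1\le\rho .$$

**Remark 2.4.** (i) The weak local solutions of [19] are exactly the controls which are $(\varepsilon,0)$-solutions for some $\varepsilon$. Weak quadratic growth corresponds to some $\varepsilon$ and some $\alpha>0$. Quadratic growth in the $L^1$ sense corresponds to $\varepsilon=\infty$ and some $\alpha>0$.

(ii) Inequalities which are inactive at $\bar u$ remain so on an $L^1$ neighborhood, and we discard them. From now on $G(\bar u)=0$, and **$n_I$ is the number of active inequalities**.

## 3 Expansions of the Lagrangian

For $\lambda\in\mathbb R^m$ set

$$\mathcal L(u,\lambda)=J(u)+\lambda\cdot G(u),\qquad \Psi[\lambda]=\sum_i\lambda_i\Phi^i,\qquad \Phi[\lambda]=\Phi+\Psi[\lambda].$$

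The Hamiltonian is $H(t,x,y,p,u)=\ell(t,x,y,u)-p\,\varphi(t,x,y,u)$. A bar means evaluation along $(\bar y,\bar u)$, or along $\bar y(T)$ for the final integrands. The adjoint state $p_\lambda\in W(0,T)\cap L^\infty(Q)$ solves

$$-\partial_tp-\Delta p+\bar\varphi_yp=\bar\ell_y,\qquad p(T)=\bar\Phi_y[\lambda].$$

We have $p_{\lambda+\mu}=p_\lambda+q_\mu$, where

$$-\partial_tq_\mu-\Delta q_\mu+\bar\varphi_yq_\mu=0,\qquad q_\mu(T)=\bar\Psi_y[\mu]. \tag{3.1}$$

This equation has no source term because the constraints act only at the final time.

We write $\bar H_u[\lambda]$, $\bar H_{yy}[\lambda]$, etc., for the derivatives of $H$ at $(\bar y,p_\lambda,\bar u)$. Omitting $(t,x)$, we put

$$\delta H[\lambda](w)=H(\bar y,p_\lambda,w)-H(\bar y,p_\lambda,\bar u).$$

For $v\in L^2(Q)$, the linearized state $z[v]$ solves $\partial_tz-\Delta z+\bar\varphi_yz+\bar\varphi_uv=0$, $z(0)=0$. We say that $v$ **moves the state** if $z[v]\ne0$, that is, if $\bar\varphi_uv\ne0$ on a set of positive measure. The following forms are continuous on $L^2(Q)$:

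$$Q_1[\lambda]v=\int_Q\bar H_u[\lambda]v,\qquad Q_2[\lambda](v)=\int_Q\bar H_{uu}[\lambda]v^2+R[\lambda](v),$$

$$R[\lambda](v)=\int_Q\big(\bar H_{yy}[\lambda]z[v]^2+2\bar H_{yu}[\lambda]z[v]v\big)+\int_\Omega\bar\Phi_{yy}[\lambda]\,z[v](T)^2 .$$

We write $Q_1[\lambda]v=DJv+\lambda\cdot DGv$. Lemma 3.2 below shows that $DJ$ and $DG$ are the derivatives of $J$ and $G$ at $\bar u$. Integration by parts gives

$$\mu\cdot DGv=-\int_Qq_\mu\bar\varphi_uv=\int_\Omega\bar\Psi_y[\mu]\,z[v](T). \tag{3.2}$$

All these objects are affine in $\lambda$. The expansions below are therefore uniform for bounded $\lambda$, and they apply to $J$ and to each $G^i$ separately.

Let $u,u'\in\mathcal K_1$ have states $y,y'$, and put $\delta y=y-y'$. Abbreviate $H(t,x,y,p_\lambda,u)$ to $H(y,u)$. Testing the equation of $\delta y$ with $p_\lambda$ gives the exact identity

$$\begin{aligned}\mathcal L(u,\lambda)-\mathcal L(u',\lambda)={}&\int_Q\big(H(y,u)-H(y',u')-\bar H_y[\lambda]\delta y\big)\\&+\int_\Omega\big(\Phi[\lambda](y(T))-\Phi[\lambda](y'(T))-\bar\Phi_y[\lambda]\delta y(T)\big).\end{aligned} \tag{3.3}$$

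**Lemma 3.1.** *For $u,u'\in\mathcal K_1$,*

$$\Big|\mathcal L(u,\lambda)-\mathcal L(u',\lambda)-\int_Q\big(\delta H[\lambda](u)-\delta H[\lambda](u')\big)\Big|\le c\big(\|u-\bar u\|_s+\|u'-\bar u\|_s\big)\|u-u'\|_1 .$$

*Proof.* Put $\eta=\|u-\bar u\|_s+\|u'-\bar u\|_s$. By (2.2), $y$ and $y'$ are uniformly within $c\eta$ of $\bar y$. Hence

$$H(y,u)-H(y',u)-\bar H_y[\lambda]\delta y=O\big((\eta+|u-\bar u|)|\delta y|\big),$$

$$H(y',u)-H(y',u')=\delta H[\lambda](u)-\delta H[\lambda](u')+O(\eta|u-u'|).$$

The last integrand in (3.3) is $O(\eta|\delta y(T)|)$. Since $\int_Q|u-\bar u||\delta y|\le\eta\|\delta y\|_{s'}$, the second estimate in (2.2) concludes the proof. $\square$

**Lemma 3.2.** *Let $u_j\in\mathcal K_1$ and $0<\tau_j\to0$ be such that $h_j=(u_j-\bar u)/\tau_j$ converges weakly to $h$ in $L^2(Q)$. Then*

$$\mathcal L(u_j,\lambda)-\mathcal L(\bar u,\lambda)=\int_Q\delta H[\lambda](u_j)+\tfrac12\tau_j^2R[\lambda](h)+o(\tau_j^2)=\tau_jQ_1[\lambda]h+o(\tau_j).$$

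*Proof.* We use repeatedly the following fact: multiplication by a uniformly bounded sequence which converges in measure preserves weak convergence in $L^2$, and also strong convergence. The mean value coefficients below are of this kind, because $u_j\to\bar u$ in measure and $y[u_j]\to\bar y$ uniformly.

The functions $\zeta_j=(y[u_j]-\bar y)/\tau_j$ are bounded in $L^2(Q)$. They satisfy

$$\partial_t\zeta_j-\Delta\zeta_j+\bar\varphi_y\zeta_j=(\bar\varphi_y-V_j)\zeta_j-W_jh_j,$$

with coefficients $V_j\to\bar\varphi_y$ and $W_j\to\bar\varphi_u$. The right hand side tends weakly to $-\bar\varphi_uh$. By Proposition 2.1, $\zeta_j\to z[h]$ in $C([0,T];L^2(\Omega))$.

Take $(u,u')=(u_j,\bar u)$ in (3.3). The first integrand equals

$$\delta H[\lambda](u_j)+\tau_j^2\big(e_jh_j\zeta_j+\tfrac12e_j'\zeta_j^2\big),$$

with $e_j\to\bar H_{yu}[\lambda]$ and $e_j'\to\bar H_{yy}[\lambda]$. The second equals $\frac12\tau_j^2e_j''\zeta_j(T)^2$, with $e_j''\to\bar\Phi_{yy}[\lambda]$. This proves the first equality. The second holds because $\delta H[\lambda](u_j)/\tau_j$ is the product of $h_j$ and a coefficient tending to $\bar H_u[\lambda]$. $\square$

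## 4 Multipliers and first order analysis

The tangent cone to $\mathcal K_1$ at $\bar u$ in $L^2(Q)$ is

$$\mathcal T=\{v\in L^2(Q):\ v\ge0\text{ on }\{\bar u=a\},\ v\le0\text{ on }\{\bar u=b\}\}.$$

For every $\varepsilon$, it is the closed cone generated by $U_\varepsilon-\bar u$. The *critical cone* and the *strict critical cone* are

$$\mathcal C=\{v\in\mathcal T:DGv\in\mathcal K_2,\ DJv\le0\},\qquad \mathcal C^S=\{v\in\mathcal C:v=0\text{ on }\{\bar u=a\}\cup\{\bar u=b\}\}.$$

At a local solution satisfying Robinson's condition, these are the cones of [19]. We call $\bar u$ *bang-bang* if $\bar\varphi_u=0$ a.e. on $\{a<\bar u<b\}$. This is the usual notion when $\bar\varphi_u\ne0$ a.e.

**Definition 4.1.** The sets of *Lagrange* and *singular* multipliers are

$$\Lambda_L=\{\lambda\in M:Q_1[\lambda]v\ge0\ \ \forall v\in\mathcal T\},\qquad \Lambda_S=\{\mu\in M:\mu\cdot DGv\ge0\ \ \forall v\in\mathcal T\}.$$

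The set $\Lambda_P(\varepsilon,\alpha)$ of *Pontryagin* multipliers consists of the $\lambda\in M$ such that, a.e. in $Q$,

$$\delta H[\lambda](w)\ge\tfrac\alpha2|w-\bar u|^2\quad\text{for all }w\in[a,b]\text{ with }|w-\bar u|\le\varepsilon. \tag{4.1}$$

The set $\Lambda_P(\varepsilon,\alpha)$ is closed and contained in $\Lambda_L$. Since $a<b$, at a point where (4.1) holds we have

$$\bar H_u[\lambda]=0\ \Longrightarrow\ \bar H_{uu}[\lambda]\ge\alpha. \tag{4.2}$$

The cone $\mathcal T$ is stable under multiplication by indicator functions, so the inequalities defining $\Lambda_L$ and $\Lambda_S$ hold pointwise. That is, $\bar H_u[\lambda]v\ge0$ and $-q_\mu\bar\varphi_uv\ge0$ a.e., for $v\in\mathcal T$. Moreover, $Q_1[\lambda]v\le DJv\le0$ for $\lambda\in M$ and $v\in\mathcal C$. It follows that

$$\bar H_u[\lambda]v=0\ \text{ a.e.}\quad\text{and}\quad DJv=0,\qquad\text{for all }\lambda\in\Lambda_L,\ v\in\mathcal C. \tag{4.3}$$

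Robinson's condition [18] reads

$$0\in\operatorname{int}\{DG(\mathcal K_1-\bar u)-\mathcal K_2\}. \tag{RCQ}$$

By separation, it is equivalent to $\Lambda_S=\{0\}$. Our hypotheses are expressed through three subspaces $N_\infty\subset N_2\subset N_1$ of $\mathbb R^m$:

$$N_1=\{\mu:\bar\Psi_y[\mu]=0\text{ a.e. in }\Omega\},\qquad N_2=\{\mu\in N_1:\bar\Psi_{yy}[\mu]=0\text{ a.e. in }\Omega\},$$

$$N_\infty=\{\mu:\ \exists r>0\text{ such that }\Psi[\mu](x,\cdot)\text{ is constant on }[\bar y(T,x)-r,\bar y(T,x)+r]\text{ for a.a. }x\}.$$

The **defect** of the constraints is $\kappa=\dim N_1-\dim N_2$. The **terminal qualification condition** is

$$N_1\cap M\subset N_\infty. \tag{TQ}$$

We also use the intermediate condition

$$\Lambda_S\subset N_\infty. \tag{CQ}$$

**Proposition 4.2.** (i) *(RCQ) implies (CQ), and (CQ) implies (TQ).*

(ii) *(TQ) implies (CQ) if $\bar u$ is not bang-bang, or if some critical direction moves the state.*

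(iii) *If some critical direction moves the state and $\lambda\in\Lambda_L$, then $\Lambda_L=(\lambda+N_1)\cap M$. In particular, all Lagrange multipliers have the same adjoint state.*

*Proof.* (i) The first implication is clear. The second holds because $N_1\cap M\subset\Lambda_S$, by (3.2).

(ii) Let $\mu\in\Lambda_S$. The pointwise inequality gives $q_\mu\bar\varphi_u=0$ a.e. on $\{a<\bar u<b\}$. For $v\in\mathcal C$, the function $-q_\mu\bar\varphi_uv$ is non-negative and its integral is $\mu\cdot DGv\le0$, so it vanishes a.e. Under either assumption, $q_\mu$ therefore vanishes on a set of positive measure. Proposition 2.2 and (3.1) give $\mu\in N_1$, and (TQ) gives $\mu\in N_\infty$.

(iii) Let $v\in\mathcal C$ move the state and let $\lambda'\in\Lambda_L$. By (4.3),

$$q_{\lambda'-\lambda}\,\bar\varphi_uv=\big(\bar H_u[\lambda]-\bar H_u[\lambda']\big)v=0\quad\text{a.e.}$$

Proposition 2.2 gives $\lambda'-\lambda\in N_1$. Conversely, adding an element of $N_1$ to $\lambda$ changes neither $p_\lambda$ nor $Q_1[\lambda]$. $\square$

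The next lemma gives cases in which the hypotheses are easy to check. Note that $N_1=N_\infty$ implies both (TQ) and $\kappa=0$.

**Lemma 4.3.** (i) *(TQ) implies $\kappa\le\max\{n_I-1,0\}$.*

(ii) *If every $\Phi^i$ is affine in $y$, then $N_1=N_\infty$.*

(iii) *Suppose that $\Phi^i(x,y)=\phi^i(y-y_d(x))$ for all $i$, where $y_d\in C(\overline\Omega)$ and $\bar y(T)-y_d$ is not constant. Then $\kappa=0$. If the $\phi^i$ are real analytic on $\mathbb R$, then $N_1=N_\infty$.*

*Proof.* (i) Let $\pi:N_1\to\mathbb R^{n_I}$ select the inequality components. By (TQ), $\ker\pi\subset N_\infty\subset N_2$, so $\kappa\le\operatorname{rank}\pi$. This suffices unless $\pi$ is onto. In that case $N_1$ is spanned by $N_1\cap M$, so $N_1=N_\infty$ and $\kappa=0$.

(ii) An affine function with zero derivative is constant.

(iii) As $\Omega$ is connected, the range of $\bar y(T)-y_d$ is an interval of positive length. For $\mu\in N_1$, the derivative of $\sum_i\mu_i\phi^i$ vanishes on this interval, by continuity. So does its second derivative. In the analytic case the function is constant on $\mathbb R$. $\square$

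We end with an exact penalty property. Its proof is the usual iteration behind metric regularity [18, 11], carried out on an $L^1$ neighborhood and modulo $N_\infty$.

**Lemma 4.4.** *Let $\bar u$ be an $(\varepsilon,0)$-solution satisfying (CQ). There is $c_0>0$ such that, with $B=\{\lambda\in M:|\lambda|\le c_0\}$,*

$$\max_{\lambda\in B}\big(\mathcal L(u,\lambda)-\mathcal L(\bar u,\lambda)\big)\ge0\quad\text{for all }u\in U_\varepsilon\text{ close enough to }\bar u\text{ in }L^1(Q). \tag{4.4}$$

*Proof.* Put $E=N_\infty^\perp$ and $K=\mathcal K_2\cap E$. By (2.2), $G(u)\in E$ for $u\in\mathcal K_1$ close to $\bar u$ in $L^1$. By (3.2), $DG$ takes its values in $E$.

The convex set $DG(U_\varepsilon-\bar u)-K$ contains a closed ball of $E$ centered at $0$, of some radius $r>0$. Otherwise some $\mu\in E\setminus\{0\}$ would be non-negative on this set. Such a $\mu$ belongs to the polar cone of $K$, which is $M+N_\infty$, and satisfies $\mu\cdot DGv\ge0$ on $\mathcal T$. Thus $\mu\in\Lambda_S+N_\infty=N_\infty$, a contradiction.

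Let $D(u)=\operatorname{dist}(G(u),K)$, so that $D(u)\le c\|u-\bar u\|_1$. Take $u\in U_\varepsilon$ close to $\bar u$ with $D(u)>0$. Write $G(u)=\xi+D(u)e$, where $\xi\in K$, $e\in E$ and $|e|=1$. Choose $w\in U_\varepsilon$ and $\xi'\in K$ with $DG(w-\bar u)=\xi'-re$. Set

$$\theta=D(u)/r\le1,\qquad u^+=u+\theta(w-u)\in U_\varepsilon.$$

Lemma 3.1 and the Lipschitz continuity of $H_u$ give

$$|G(u^+)-G(u)-\theta DG(w-\bar u)|\le c\,\theta\,(\|u-\bar u\|_s+\theta).$$

Now $G(u)+\theta DG(w-\bar u)=\xi+\theta\xi'\in K$. Hence, for $u$ in a fixed small $L^1$ ball about $\bar u$,

$$D(u^+)\le\tfrac12D(u),\qquad\|u^+-u\|_\infty\le cD(u).$$

If we start in a sufficiently smaller ball, the iterates of this construction stay in the first one. They stop at, or converge uniformly to, a feasible $\tilde u\in U_\varepsilon$ with $\|\tilde u-u\|_\infty\le cD(u)$. Consequently

$$J(u)+cD(u)\ge J(\tilde u)\ge J(\bar u).$$

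Hoffman's error bound for polyhedra (see [11]) gives $D(u)\le c\operatorname{dist}(G(u),\mathcal K_2)$, since $G(u)\in E$. Finally, $c_0\operatorname{dist}(\xi,\mathcal K_2)=\max_{\lambda\in B}\lambda\cdot\xi$ for all $\xi\in\mathbb R^m$, which yields (4.4) for $c_0$ large. $\square$

## 5 Second order conditions

### 5.1 Necessary conditions on the whole critical cone

In the proofs of this subsection we may assume $\alpha=0$. Indeed, replacing $\ell$ by $\ell-\frac\alpha2(u-\bar u(t,x))^2$ preserves (H2), the adjoint states, $\Lambda_L$ and $\mathcal C$. It turns an $(\varepsilon,\alpha)$-solution into an $(\varepsilon,0)$-solution, $\Lambda_P(\varepsilon,\alpha)$ into $\Lambda_P(\varepsilon,0)$, and $Q_2[\lambda]$ into $Q_2[\lambda]-\alpha\|\cdot\|_2^2$.

We first allow the multiplier to depend on the direction. The next proposition does not use the connectedness of $\Omega$, and it contains Theorems 5.2 and 5.7 of [19].

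**Proposition 5.1.** *Let $\bar u$ be an $(\varepsilon,\alpha)$-solution satisfying (CQ). For every $v\in\mathcal C$ there is $\lambda\in\Lambda_P(\varepsilon,\alpha)$ with $Q_2[\lambda](v)\ge\alpha\|v\|_2^2$. In particular, $\Lambda_P(\varepsilon,\alpha)\neq\emptyset$.*

*Proof.* We find $\lambda$ in the compact set $B$ of Lemma 4.4.

*First step: radial directions.* Assume that $v\in\mathcal C$ is bounded and that $\bar u+\sigma v\in\mathcal K_1$ for small $\sigma>0$. Since $Q_1[\lambda]v\le0$ for $\lambda\in M$, Lemma 3.2 and a Taylor expansion of $\delta H[\lambda]$ give, uniformly on $B$,

$$\mathcal L(\bar u+\sigma v,\lambda)-\mathcal L(\bar u,\lambda)\le\tfrac12\sigma^2Q_2[\lambda](v)+o(\sigma^2).$$

For $w\in U_\varepsilon$ consider the affine function $\Xi_w(\lambda)=\int_Q\delta H[\lambda](w)$, and fix $\tau\ge0$. We apply Lyapunov's convexity theorem to the constant $1$ and to the $m+1$ coefficients of $\lambda\mapsto\delta H[\lambda](w)$. For small $\sigma$ it provides a set $A_\sigma\subset Q$ such that

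$$|A_\sigma|=\tau\sigma^2|Q|,\qquad\int_{A_\sigma}\delta H[\lambda](w)=\tau\sigma^2\,\Xi_w(\lambda)\quad\text{for all }\lambda.$$

Let $u_\sigma\in U_\varepsilon$ equal $w$ on $A_\sigma$ and $\bar u+\sigma v$ elsewhere. We have $\|u_\sigma-\bar u-\sigma v\|_1=O(\sigma^2)$ and $\delta H[\lambda](\bar u+\sigma v)=O(\sigma)$. Lemma 3.1 thus gives

$$\mathcal L(u_\sigma,\lambda)-\mathcal L(\bar u+\sigma v,\lambda)=\tau\sigma^2\,\Xi_w(\lambda)+o(\sigma^2).$$

Inserting $u_\sigma$ in (4.4) and dividing by $\sigma^2$, we obtain in the limit

$$\max_{\lambda\in B}\big(\tfrac12Q_2[\lambda](v)+\tau\,\Xi_w(\lambda)\big)\ge0 .$$

By Lyapunov's theorem again, $\{\Xi_w:w\in U_\varepsilon\}$ is convex, and so is the cone that it generates. The minimax theorem provides one $\lambda\in B$ such that

$$\tfrac12Q_2[\lambda](v)+\tau\,\Xi_w(\lambda)\ge0\quad\text{for all }\tau\ge0,\ w\in U_\varepsilon.$$

Hence $Q_2[\lambda](v)\ge0$, and $\Xi_w(\lambda)\ge0$ for all $w\in U_\varepsilon$. Take $w$ equal to $\bar u$ outside an arbitrary measurable set, and equal on that set to the projection of a rational constant onto $[a,b]\cap[\bar u-\varepsilon,\bar u+\varepsilon]$. By continuity in $w$ this gives (4.1), so $\lambda\in\Lambda_P(\varepsilon,0)$.

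*Second step: density.* This is a form of the density lemmas in [16, 21]. Let $v\in\mathcal C$. The sets

$$S_j=\{|v|\le j,\ a\le\bar u+v/j\le b\}$$

increase to $Q$, up to a null set. Define $F:L^\infty(Q)\to\mathbb R^{1+m}$ by $Fg=(DJ(gv),DG(gv))$. The images under $F$ of the functions supported in $S_j$ form an increasing sequence of subspaces, which is constant from some index $j_0$ on. By dominated convergence $F\mathbf 1_{S_j}\to F1$, so the final subspace contains $F1$.

Using a linear right inverse of $F$ on this subspace, we find functions $g_j$ supported in $S_{j_0}$ with

$$Fg_j=F1-F\mathbf 1_{S_j},\qquad\|g_j\|_\infty\to0.$$

Set $v_j=(\mathbf 1_{S_j}+g_j)v$. For large $j$, the factor in parentheses lies in $[0,2]$ and vanishes outside $S_j$. Moreover $DJv_j=DJv$ and $DGv_j=DGv$. The first step therefore applies to $v_j$, and $v_j\to v$ in $L^2(Q)$. We conclude by the compactness of $B\cap\Lambda_P(\varepsilon,0)$ and the joint continuity of $Q_2$. $\square$

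To include all Lagrange multipliers in the main theorem we use an optional assumption. It holds if $\varphi$ is affine in $u$, and also if $\bar\varphi_u\ne0$ a.e.

**(H3)** For a.a. $(t,x)$ such that $\bar\varphi_u(t,x)=0$, the function $\varphi(t,x,\bar y(t,x),\cdot)$ is constant.

**Theorem 5.2.** *Let $\Omega$ be connected, assume (H1)–(H2), and let $\bar u$ be an $(\varepsilon,\alpha)$-solution of (P), with $\alpha\ge0$, satisfying (TQ).*

(i) *The set $\Lambda_P(\varepsilon,\alpha)$ is non-empty if (RCQ) holds, or if $\bar u$ is not bang-bang, or if some critical direction moves the state.*

(ii) *If $\kappa=0$, or if no critical direction moves the state, then*

$$Q_2[\lambda](v)\ge\alpha\|v\|_2^2\qquad\text{for all }\lambda\in\Lambda_P(\varepsilon,\alpha)\text{ and all }v\in\mathcal C. \tag{5.1}$$

*If (H3) holds as well, the inequality is true for all $\lambda\in\Lambda_L$.*

(iii) *Suppose that some critical direction moves the state, with $\kappa$ arbitrary. Then $\Lambda_P(\varepsilon,\alpha)=\Lambda_L$, and for $\lambda,\lambda'\in\Lambda_L$ and $v\in L^2(Q)$,*

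$$Q_2[\lambda'](v)-Q_2[\lambda](v)=\int_\Omega\bar\Psi_{yy}[\lambda'-\lambda]\,z[v](T)^2. \tag{5.2}$$

*For each $v\in\mathcal C$, some $\lambda\in\Lambda_L$ satisfies $Q_2[\lambda](v)\ge\alpha\|v\|_2^2$.*

*Proof.* In each case of (i), Proposition 4.2 gives (CQ), and Proposition 5.1 applies. For the other assertions we distinguish two cases.

*First case: some critical direction moves the state.* By Proposition 4.2(iii), any two Lagrange multipliers differ by an element of $N_1$ and have the same adjoint state. Condition (4.1) depends on $\lambda$ only through $p_\lambda$. It holds for one Lagrange multiplier by (i), and hence for all of them.

The integrals over $Q$ in $Q_2[\lambda]$ also depend on $\lambda$ only through $p_\lambda$, which proves (5.2). The last assertion of (iii) is Proposition 5.1. If $\kappa=0$, then $N_1=N_2$ and the right hand side of (5.2) vanishes. All Lagrange multipliers then have the same form $Q_2$, and (ii) follows.

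*Second case: no critical direction moves the state.* Let $v\in\mathcal C$ and $\lambda\in\Lambda_L$. Then $z[v]=0$, so

$$Q_2[\lambda](v)=\int_Q\bar H_{uu}[\lambda]v^2 .$$

Almost everywhere on $\{v\ne0\}$ we have $\bar\varphi_u=0$, and also $\bar H_u[\lambda]=0$ by (4.3). In view of (4.2), it suffices that (4.1) hold a.e. on $\{\bar\varphi_u=0\}$. This is true by definition if $\lambda\in\Lambda_P(\varepsilon,0)$.

Now assume (H3). On $\{\bar\varphi_u=0\}$ we have $\delta H[\lambda](w)=\ell(\bar y,w)-\ell(\bar y,\bar u)$. If (4.1) failed on a non-null part of this set, we could lower the running cost by changing $\bar u$, within $U_\varepsilon$, on a subset of arbitrarily small measure. By (H3) the state would not change, so the new control would be feasible and have a smaller cost. This is a contradiction. $\square$

**Corollary 5.3.** *Let $\bar u$ be an $(\varepsilon,\alpha)$-solution. Inequality (5.1) holds, and under (H3) extends to all $\lambda\in\Lambda_L$, in each of the following cases:*

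(a) *(RCQ) holds and at most one inequality is active;*

(b) *(RCQ) holds and the constraints are as in Lemma 4.3(iii);*

(c) *the $\Phi^i$ are affine in $y$, or they are as in Lemma 4.3(iii) with analytic $\phi^i$. No qualification is assumed here.*

*If (RCQ) holds and exactly two inequalities are active, there is $\lambda\in\Lambda_P(\varepsilon,\alpha)$ such that $Q_2[\lambda](v)\ge\alpha\|v\|_2^2$ for all $v\in\mathcal C^S$.*

*Proof.* In cases (a)–(c), Proposition 4.2(i) and Lemma 4.3 give (TQ) and $\kappa=0$.

For the last assertion we use Yuan's lemma, as is done in finite dimensions in [5]. By Theorem 5.2 we may assume that $N_1\ne\{0\}$ and that some critical direction moves the state. Since $N_1\cap M=\{0\}$, the two inequality components of any $\mu\in N_1\setminus\{0\}$ are non-zero and have opposite signs. Thus $N_1$ is a line, and $\Lambda_P(\varepsilon,0)=\Lambda_L$ is a compact segment $[\lambda^0,\lambda^1]$.

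Let $X$ be the subspace of those $v$ which vanish where a bound is active and satisfy $DJv=0$ and the linearized equalities. For $v\in X$, the relation $\mu\cdot DGv=0$ shows that the derivatives of the two inequality constraints have the same sign. With (4.3), this gives $X=\mathcal C^S\cup(-\mathcal C^S)$. By Theorem 5.2(iii),

$$\max\{Q_2[\lambda^0],Q_2[\lambda^1]\}\ge0\quad\text{on }X.$$

Yuan's lemma [22] states that two quadratic forms on a finite-dimensional space whose maximum is non-negative have a non-negative convex combination. It extends to $X$ by the compactness of $[0,1]$, and this gives $\lambda$. $\square$

### 5.2 Sharpness of the hypotheses

For controls which satisfy (TQ) and are not bang-bang, the next result shows that $\kappa=0$ is exactly the condition under which (5.1) is necessary for every cost.

**Proposition 5.4.** *Fix the state equation, the constraints, and a feasible control $\bar u$ which is not bang-bang. If $\kappa>0$, there are $\alpha>0$ and a cost satisfying (H2) for which $\bar u$ is an $(\infty,\alpha)$-solution, while $Q_2[\lambda](v)<0$ for some $\lambda\in\Lambda_P(\infty,\alpha)$ and some $v\in\mathcal C^S$.*

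*Proof.* Take $\mu\in N_1\setminus N_2$ and put $\psi=\bar\Psi_{yy}[\mu]$. Changing the sign of $\mu$ if necessary, we may assume that $\{\psi<0\}$ has positive measure. The closed subspace

$$Y=\Big\{\zeta\in L^2(\Omega):\int_\Omega\bar\Phi^i_y\zeta=0,\ i=1,\dots,m\Big\}$$

has finite codimension. It therefore contains a non-zero function supported in $\{\psi<0\}$.

The final values $z[v](T)$, with $v$ supported in $\{a<\bar u<b\}$, form a dense subspace of $L^2(\Omega)$. Indeed, suppose that $\zeta$ is orthogonal to them, and let $q$ solve the equation in (3.1) with $q(T)=\zeta$. Then $q\bar\varphi_u=0$ on $\{a<\bar u<b\}$, and Proposition 2.2 gives $\zeta=0$. Since $Y$ has finite codimension, this dense subspace meets $Y$ in a dense subset of $Y$. We thus find $v$ supported in $\{a<\bar u<b\}$ with

$$DGv=0,\qquad\int_\Omega\psi\,z[v](T)^2<0 .$$

Choose $\lambda^*\in M$ such that $\lambda=\lambda^*+\mu\in M$, and set

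$$J(u)=\tfrac\alpha2\|u-\bar u\|_2^2-\lambda^*\cdot G(u).$$

Then $\bar u$ is an $(\infty,\alpha)$-solution and $v\in\mathcal C^S$. Since $p_\lambda=0$, we have $\lambda\in\Lambda_P(\infty,\alpha)$. Finally, $Q_2[\lambda](v)=\alpha\|v\|_2^2+\int_\Omega\psi\,z[v](T)^2$, which is negative for small $\alpha$. $\square$

**Example 5.5** (without (H3), only Pontryagin multipliers need work). Let $\Omega=\,]0,\pi[$, $T=3$, $y_0=0$ and $\chi(t,x)=e^{t-3}\sin x$. The equation is $\partial_ty-\Delta y=g(t,u)$, where $g$ equals $u$, $-u$ and $u^2$ on $]0,1[$, $]1,2[$ and $]2,3[$ respectively. The bounds are $[0,1]$ for $t<2$ and $[-1,1]$ for $t>2$. We minimize $\int_{\{t<2\}}\chi u$ subject to $\int_\Omega y(3)\sin x=0$.

The control $\bar u=0$ is optimal, (RCQ) holds and $p_\lambda=\lambda\chi$. One finds $\Lambda_L=[-1,1]$ and $\Lambda_P(\varepsilon,0)=[0,1]$. The cone $\mathcal C$ consists of the functions vanishing for $t<2$, and on it $Q_2[\lambda](v)=2\lambda\int_Q\chi v^2$. So the results which require a unique multiplier do not apply, and (5.1) identifies exactly the multipliers with a non-negative Hessian.

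**Example 5.6** ((TQ) cannot be omitted). Take $\varphi=-u$, $y_0=0$, $|u|\le1$, the constraint $\int_\Omega y(T)^4\le0$ and the cost $\|u\|_2^2-k|y(T)|_2^2$. Then $\bar u=0$ is optimal, $\kappa=0$, $\mathcal C=L^2(Q)$ and $\Lambda_P(\varepsilon,0)=\mathbb R_+$. For large $k$, no form $Q_2[\lambda]$ is non-negative on $\mathcal C$.

### 5.3 Sufficient conditions and quadratic growth

As in [7, 8, 10], we separate the small values of a perturbation from the large ones.

**Lemma 5.7.** *Let $u_j\in U_\varepsilon$ and $0<\tau_j=\|u_j-\bar u\|_2\to0$, and suppose that $h_j=(u_j-\bar u)/\tau_j$ converges weakly to $h\in\mathcal C$. Then, for $\alpha\ge0$ and $\lambda\in\Lambda_P(\varepsilon,\alpha)$,*

$$\liminf_j\ 2\tau_j^{-2}\big(\mathcal L(u_j,\lambda)-\mathcal L(\bar u,\lambda)\big)\ge Q_2[\lambda](h)+\alpha(1-\|h\|_2^2).$$

*Proof.* Let $Z=\{\bar H_u[\lambda]=0\}$ and $Z_j=Z\cap\{|u_j-\bar u|\le\sqrt{\tau_j}\}$. By (4.3), $h$ vanishes outside $Z$. Since $|Z\setminus Z_j|\le\tau_j$, the functions $\mathbf 1_{Z_j}h_j$ tend weakly to $h$. Using Taylor's formula on $Z_j$ and (4.1) elsewhere, we get

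$$2\tau_j^{-2}\int_Q\delta H[\lambda](u_j)\ge\alpha+\int_{Z_j}\big(\bar H_{uu}[\lambda]-\alpha\big)h_j^2-c\sqrt{\tau_j}.$$

The weight in the last integral is non-negative on $Z$, by (4.2). Weak lower semicontinuity and Lemma 3.2 give the result. $\square$

For $\lambda\in M$ and $r>0$ put

$$\mathcal L_r(u,\lambda)=\mathcal L(u,\lambda)+r\operatorname{dist}\big(G(u),\mathcal K_2\cap\lambda^\perp\big)^2.$$

Near $\bar u$, this is the classical augmented Lagrangian.

**Theorem 5.8.** *Let $\bar u$ be feasible and let $\varepsilon\in\,]0,\infty]$. Consider the following statements.*

(a) *$\bar u$ is an $(\varepsilon,\alpha)$-solution for some $\alpha>0$.*

(b) *$\Lambda_P(\varepsilon,\alpha)\ne\emptyset$ for some $\alpha>0$, and for each $v\in\mathcal C\setminus\{0\}$ there is $\lambda\in\Lambda_P(\varepsilon,0)$ with $Q_2[\lambda](v)>0$.*

(c) *There are $\alpha>0$ and $\lambda\in\Lambda_P(\varepsilon,\alpha)$ such that $Q_2[\lambda]>0$ on $\mathcal C\setminus\{0\}$.*

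(d) *There are $\lambda\in M$ and $r,\alpha>0$ such that $\mathcal L_r(u,\lambda)\ge J(\bar u)+\frac\alpha2\|u-\bar u\|_2^2$ for all $u\in U_\varepsilon$ close to $\bar u$ in $L^1(Q)$.*

*We always have* (b)⇒(a) *and* (c)⇒(d)⇒(a). *Under (CQ), and in particular under (RCQ),* (a)⇔(b). *If in addition $\kappa=0$, all four statements are equivalent.*

*Proof.* Under (CQ), (a)⇒(b) is Proposition 5.1. If also $\kappa=0$, then (a)⇒(c) follows from that proposition and Theorem 5.2(ii). In the two arguments by contradiction below we use the notation of Lemma 5.7, after extracting a subsequence along which $h_j$ converges weakly to some $h\in\mathcal T$.

(b)⇒(a). If (a) fails, there are feasible $u_j\in U_\varepsilon$ with $\tau_j\to0$ and $J(u_j)<J(\bar u)+\tau_j^2/j$. Lemma 3.2 gives $h\in\mathcal C$. Since $\mathcal L(u_j,\lambda)\le J(u_j)$ for $\lambda\in M$, the lower limit in Lemma 5.7 is non-positive. This contradicts the second part of (b) if $h\ne0$, and the first part if $h=0$.

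(c)⇒(d). Suppose that (d) fails for the multiplier in (c). Then there are $u_j\in U_\varepsilon$ with $\tau_j\to0$ and

$$\mathcal L(u_j,\lambda)-\mathcal L(\bar u,\lambda)+j\operatorname{dist}\big(G(u_j),\mathcal K_2\cap\lambda^\perp\big)^2<\tau_j^2/j .$$

By Lemma 3.2 and (4.1), the difference of the Lagrangians is at least $-c\tau_j^2$. The distance is therefore $o(\tau_j)$, whence $DGh\in\mathcal K_2\cap\lambda^\perp$. Dividing the inequality by $\tau_j$ gives $DJh=Q_1[\lambda]h\le0$, so $h\in\mathcal C$. Lemma 5.7 now yields $Q_2[\lambda](h)+\alpha(1-\|h\|_2^2)\le0$. As $\|h\|_2\le1$, this contradicts (c).

(d)⇒(a). For feasible $u$, the difference $\mathcal L_r(u,\lambda)-J(u)$ is the sum of $G^i(u)(\lambda_i+rG^i(u))$ over the inequalities with $\lambda_i>0$. It is non-positive near $\bar u$. $\square$

## 6 Quadratic Hamiltonians

We first consider the model problem

$$\ell=\tfrac12u^2+\ell_0(t,x,y),\qquad\varphi=\varphi_0(t,x,y)-u. \tag{6.1}$$

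The next result removes from [19, Corollary 6.2] the requirement that either $\mathcal C=\mathcal C^S$ or the strict qualification condition hold. When $\kappa=0$, it also allows quadratic growth to be tested with an arbitrary multiplier.

**Theorem 6.1.** *Assume (6.1), (TQ) and $\Lambda_L\ne\emptyset$. The last two conditions hold at any weak local solution satisfying (RCQ). Then weak quadratic growth at $\bar u$ is equivalent to quadratic growth in the $L^1$ sense. If $\kappa=0$ and $\lambda$ is any element of $\Lambda_L$, both are equivalent to $Q_2[\lambda]>0$ on $\mathcal C\setminus\{0\}$.*

*Proof.* Here $\delta H[\lambda](w)=\bar H_u[\lambda](w-\bar u)+\frac12(w-\bar u)^2$, so $\Lambda_L=\Lambda_P(\infty,1)$. Moreover (H3) holds, and every non-zero direction moves the state.

Weak quadratic growth implies statement (b) of Theorem 5.8 with $\varepsilon=\infty$. This is trivial if $\mathcal C=\{0\}$, and follows from Theorem 5.2(iii) otherwise. Hence quadratic growth holds in the $L^1$ sense. The converse is clear. The last assertion follows from Theorem 5.2(ii) and the implication (c)⇒(a) of Theorem 5.8. $\square$

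We finish by showing that the numbers of inequalities in Corollary 5.3 cannot be raised, even if one asks for only one good multiplier.

Let $\Omega$ be the unit disc, with polar coordinates $(r,\theta)$. Take $T=2$, $y_0=0$ and the equation $\partial_ty-\Delta y=\mathbf 1_{\{t<1\}}u$. The bounds are $[-1,1]$ for $t<1$ and $[0,1]$ for $t>1$, and $\bar u=0$. We write $v=(v',v'')$ for the restrictions of $v$ to $\{t<1\}$ and $\{t>1\}$. The state $z=z[v]=y[v]$ depends only on $v'$.

Let $e$ be the first Dirichlet eigenfunction. The second eigenvalue $\nu$ is double, with normalized eigenfunctions $f_\omega=f(r)\cos(\theta-\omega)$, where $f>0$ on $]0,1[$. Put $\sigma^2=\int_0^1\exp(-2\nu(2-t))\,dt$ and

$$L(v')=\int_\Omega e\,z(2),\qquad A(v')=\|v'\|_2^2-\sigma^{-2}|z(2)|_2^2,\qquad B_\vartheta(v')=\int_\Omega\cos(2\theta-\vartheta)\,z(2)^2 .$$

Expansion in eigenfunctions shows that $A\ge0$ on $X=\ker L$. It also shows that $A$ vanishes on $X$ exactly on a plane $P$, whose elements are the non-negative multiples of controls $v_\omega$ with states $z(t)=\exp(\nu(2-t))f_\omega$ for $t\ge1$. A direct computation gives

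$$B_\vartheta(v_\omega)=\tfrac12\cos(2\omega-\vartheta).$$

**Lemma 6.2.** *Let $\beta,\gamma:X\to\mathbb R$ be weakly sequentially continuous and positively homogeneous of degree two. Suppose that $\beta\ge0$, and that $\gamma(v_\omega)>0$ whenever $\beta(v_\omega)=0$. Then $A+\beta+\eta\gamma>0$ on $X\setminus\{0\}$ for all small $\eta>0$.*

*Proof.* Otherwise there are $\eta_j\downarrow0$ and unit vectors $w_j\in X$, weakly convergent to some $w$, with $(A+\beta+\eta_j\gamma)(w_j)\le0$. Then $\gamma(w_j)\le0$, $A(w_j)\to0$ and $\beta(w_j)\to0$. By compactness $|z[w](2)|_2=\sigma$, so $w\ne0$ and $A(w)\le0$. Thus $w\in P\setminus\{0\}$, $\beta(w)=0$ and $\gamma(w)\le0$, a contradiction. $\square$

In both examples below, $J$ is $L$ plus a quadratic form, and each constraint has the form $-L\pm B_\vartheta\le0$. Consequently (RCQ) holds, $\Lambda_L$ is the unit simplex, $p_\lambda=0$ for $\lambda\in\Lambda_L$, and

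$$\mathcal C=\{v:v'\in X,\ v''\ge0\}.$$

The running costs also give $\Lambda_L=\Lambda_P(\infty,\alpha)$ for small $\alpha>0$.

**Example 6.3** (two inequalities, whole cone). Impose $-L+B_0\le0$ and $-L-B_0\le0$. With $g=\sqrt{1+\cos3\theta}$, let

$$J(u)=L(u')+A(u')+\eta\Big(k|y(2)|_2^2+\int_{\{t>1\}}(u^2-2guy)\Big).$$

For fixed $u'=v'$, the expression in parentheses is minimized over $u''\ge0$ at $u''=gz_+$. Its minimum is

$$\gamma(v')=k|z(2)|_2^2-\int_{\{t>1\}}g^2z_+^2 .$$

Since $\int_{-\pi/2}^{\pi/2}\cos^2\theta\cos3\theta\,d\theta=4/15$, we have $\gamma(v_\omega)=k-k_0-k_1\cos3\omega$, with constants $k_0$ and $k_1>0$. Choose $k=k_0+\frac45k_1$.

Take $\beta=|B_0|$. If $\beta(v_\omega)=0$, then $|\cos3\omega|=1/\sqrt2<4/5$, so $\gamma(v_\omega)>0$. For $v\in\mathcal C$,

$$\tfrac12\max_{\lambda\in\Lambda_L}Q_2[\lambda](v)\ge(A+\beta+\eta\gamma)(v'),$$

and the left hand side equals $\eta\|v''\|_2^2$ if $v'=0$. By Lemma 6.2 and Theorem 5.8, $\bar u$ satisfies quadratic growth in the $L^1$ sense when $\eta$ is small.

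Now take the critical directions $(v_\omega,gz_+)$ with $\omega=0$ and $\omega=2\pi/3$. On them, $\frac12Q_2[\lambda]$ takes the values

$$-\tfrac15\eta k_1+\tfrac12(\lambda_1-\lambda_2)\qquad\text{and}\qquad-\tfrac15\eta k_1-\tfrac14(\lambda_1-\lambda_2).$$

For every $\lambda$, at least one of these is negative. Hence no multiplier has a non-negative Hessian on $\mathcal C$.

**Example 6.4** (three inequalities, strict cone). This is a parabolic version of the finite-dimensional examples in [3, 4]. Impose $-L+B_{2\pi i/3}\le0$ for $i=0,1,2$, and let

$$J(u)=L(u')+A(u')+\|u''\|_2^2-\eta|y(2)|_2^2 .$$

The three forms $B_{2\pi i/3}$ add up to zero and have no common zero in $P\setminus\{0\}$. Their maximum $\beta$ is therefore non-negative, and positive on $P\setminus\{0\}$. Lemma 6.2, with $\gamma=-|z(2)|_2^2$, and Theorem 5.8 give quadratic growth in the $L^1$ sense for small $\eta$. The directions $(v_0,0)$ and $(v_{\pi/2},0)$ belong to $\mathcal C^S$, and

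$$Q_2[\lambda](v_0,0)+Q_2[\lambda](v_{\pi/2},0)=-4\eta<0\qquad\text{for every }\lambda\in\Lambda_L .$$

Hence no multiplier has a non-negative Hessian on $\mathcal C^S$.
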